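# Super Greedy Approximation of Randomly Perturbed Sparse Signals without the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Known recovery guarantees for the Orthogonal Super Greedy Algorithm (OSGA) need a restricted isometry constant that is not too close to 1. We study a randomized variant of OSGA on $K$-sparse signals whose nonzero entries are independent Gaussian variables, with means in $[-1,1]$ and standard deviations in $[\sigma,1]$. The support is arbitrary, and $\Phi$ is any $M\times N$ matrix with columns of norm at most 1. For each fixed $\gamma\in(0,1/2]$, the algorithm uses polynomially many arithmetic operations and selects at most $\sigma^{-1}KN^{\gamma}\,\mathrm{polylog}(N/(\sigma\varepsilon))$ columns, which approximate $\Phi x$ within $\varepsilon$ with probability at least 0.9. For large $N$, recovery is exact with high probability if $s\ge N^\gamma$, $\sigma\ge N^{-c}$ and $\delta_{sK}\le 1-\exp(-N^c)$, where $c=c(\gamma)>0$.

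**Keywords:** Compressed Sensing; Orthogonal Super Greedy Algorithm; Restricted Isometry Constant; Smoothed Analysis; Sparse Regression

## 1. Introduction

Compressed sensing seeks to reconstruct a signal $x\in\mathbb R^N$ from measurements $y=\Phi x+z$, where $\Phi$ is an $M\times N$ matrix with columns $\phi_1,\dots,\phi_N$ and $z$ is noise. The signal is called $K$-sparse if it has at most $K$ nonzero entries. Most guarantees for efficient algorithms use the Restricted Isometry Property (RIP). The isometry constant $\delta_k$ is the least $\delta$ such that

$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2\quad\text{for all $k$-sparse } v. \tag{1}$$

The algorithm OSGA($s$) of Liu and Temlyakov [10] adds the $s$ columns most correlated with the residual, and then projects $y$ onto the span of all selected columns. For $s=1$ it is Orthogonal Matching Pursuit (OMP). For matrices with unit columns, Wei and Ye [15] proved the following.

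**Theorem 1.** If $s\le K$ and $\delta_{sK}<\sqrt s/(2\sqrt s+\sqrt K)$, then OSGA($s$) recovers every $K$-sparse $x$ from $\Phi x$ in at most $K$ iterations. For $s=1$ the order is $K+1$.

Chen and Ge [5] obtained the condition $\delta_{sK+1}<\sqrt{s/(K+s)}$. Wang, Kwon, Li and Shim [14] made the constant independent of $K$.

**Theorem 2.** If $s\le K$ and $\delta_{\max\{9,s+1\}K}\le1/8$, then OSGA($s$) recovers every $K$-sparse $x$ from $\Phi x$ in at most $\max\{K,\lfloor 8K/s\rfloor\}$ iterations.

Lebesgue-type inequalities for OSGA, also under RIP, appear in [16]. Behind all these estimates is the question of how much conditioning an efficient algorithm needs. The greedy bounds in [12, 17] use about $K/(1-\delta)$ columns, up to logarithms. The sharp condition for $\ell_1$ minimization is $\delta_{sK}<\sqrt{1-1/s}$ for $s\ge4/3$ [2]. Both require $1-\delta$ to be at least of order $1/s$. With no condition on $\Phi$ beyond normalization, the standard bound for OMP (Lemma 1 below) uses about $K^2/\varepsilon^2$ columns to reach error $\varepsilon$ when $|x_i|\le1$.

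We show that the dependence on $1/\varepsilon$ and on $1/(1-\delta)$ becomes polylogarithmic, at the cost of a factor $N^\gamma/\sigma$, if the nonzero coefficients are slightly random. The model is that of smoothed analysis [13].

**Definition.** A random signal $x$ is *$\sigma$-smoothed $K$-sparse* if it vanishes outside a fixed set $T$ with $|T|\le K$, and the entries $x_i$, $i\in T$, are independent Gaussian variables with means in $[-1,1]$ and standard deviations in $[\sigma,1]$.

The matrix, the support and the means may be chosen together by an adversary. Neither the matrix nor the support is perturbed.

The algorithm has parameters $n,p,q,\theta,B$, which are specified in (4). We write $\Pi_S$ for the orthogonal projection onto $\operatorname{span}\{\phi_i:i\in S\}$.

**Algorithm: Dithered Orthogonal Super Greedy Algorithm (DOSGA)**

**Input:** $\Phi$, $y$, $K$, $\sigma$ and the parameters.

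**Set:** $\Lambda^0=\emptyset$, $\nu_0=\sqrt K$, and $w_i^0=1$, $I_i^0=\sigma^{-2}$ for $1\le i\le N$.

**Iteration:** For $k=1,\dots,n$:

1. *Random batch.* Draw $J$ uniformly from $\{0,\dots,p-1\}$. Draw $J$ independent indices with probabilities proportional to $w_i^{k-1}$, and add them to $\Lambda^{k-1}$ to form $S_k$. Put $P_k=\mathrm{Id}-\Pi_{S_k}$, $d_i=\|P_k\phi_i\|$ and $u_i=P_k\phi_i/d_i$, with $u_i=0$ if $d_i=0$.

2. *Dither.* Independently draw $X_k\ge0$ with $\mathbb P(X_k>t)=e^{-\theta t}$, and a standard Gaussian vector $\xi_k\in\mathbb R^M$. Put
$$\nu_k=\nu_{k-1}e^{-1-X_k},\qquad \tilde y_k=P_k(y+\nu_k\xi_k).$$

3. *Reweighting.* For every $i$ put
$$I_i^k=I_i^{k-1}+\frac{d_i^2}{\nu_k^2},\qquad \rho_i=\sqrt{I_i^k/I_i^{k-1}},\qquad Z_i=\frac{\langle\tilde y_k,u_i\rangle}{\nu_k},$$
$$f_i=\min\Big\{B,\ \rho_i^{-1}\exp\big(\tfrac12(1-\rho_i^{-2})Z_i^2\big)\Big\},\qquad w_i^k=f_i\,w_i^{k-1}.$$

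4. *Greedy batch.* Run $q$ steps of OMP on $\tilde y_k$ with the dictionary $\{u_i:d_i>0\}$. Break ties by the least index, and stop early if all correlations vanish. Add the selected indices to $S_k$ to form $\Lambda^k$.

**Output:** A minimizer $\hat x$ of $\|y-\Phi v\|$ over $v$ supported in $\Lambda=\Lambda^n$.

If $n(p+q)+K\ge N$, we skip the iterations and let $\Lambda$ contain all indices. Hence the algorithm always uses polynomially many operations in $M$ and $N$. We count exact real arithmetic, elementary functions and random draws at unit cost.

The noise is measured by
$$\|z\|_{(L)}=\max_{|S|\le L}\|\Pi_Sz\|\le\|z\|.$$
Our main result is the following.

**Theorem 3.** Let $\Phi$ be any matrix with $\|\phi_i\|\le1$ for all $i$. Let $1\le K\le N$, $\sigma,\varepsilon\in(0,1]$, $\eta\in(0,1/10]$ and $\gamma\in(0,1/2]$. Put

$$\lambda=\frac1\eta\ln\frac{N}{\sigma\varepsilon\eta},\qquad L=\frac K\sigma\,N^{\gamma}\lambda^{C/\gamma^3},\qquad C=1728. \tag{2}$$

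Suppose $y=\Phi x+z$, where $x$ is $\sigma$-smoothed $K$-sparse with support $T$, and $z$ is fixed or independent of $x$. Then DOSGA satisfies $|\Lambda\cup T|\le L$, and

$$\|\Phi\hat x-\Phi x\|\le 11\|z\|_{(L)}+\varepsilon \tag{3}$$

with probability at least $1-\eta$ over the data and the algorithm.

In terms of the isometry constant, this gives the following.

**Theorem 4.** For each $\gamma\in(0,1]$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $\|\phi_i\|\le1$ and $s\ge N^\gamma$. Suppose the left inequality in (1) holds at order $sK$ with
$$\delta\le1-\exp(-N^c).$$
Then DOSGA recovers any $N^{-c}$-smoothed $K$-sparse signal exactly from $y=\Phi x$, with probability at least $1-2N^{-c}$.

Unlike Theorems 1 and 2, these statements are not uniform over the coefficients, and they use a different selection rule. Their constants are large, so their content is asymptotic.

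There is evidence that some assumption on the coefficients is necessary. Fix $\sigma$ and $\eta$, let $\varepsilon$ be an inverse polynomial in $N$, and take $\gamma=(\ln\lambda/\ln N)^{1/4}$. For large $N$, (2) becomes
$$L=K\exp\big(O((\ln N)^{3/4}(\ln\ln N)^{1/4})\big)=KN^{o(1)}.$$
For worst-case coefficients, Foster, Karloff and Thaler [8] showed that no polynomial algorithm finds an accurate approximation with $K\,2^{(\log N)^{1-\kappa}}$ columns, for any fixed $\kappa>0$, unless NP has randomized quasi-polynomial algorithms.

The closest positive result we know is due to Chandrasekaran, Meka and Stavropoulos [4]. They treat very ill-conditioned matrices with sample complexity polynomial in $K$ and $\log N$, but they require a *random support*. Theorem 3 holds for every support. Its bound is linear in $K$, with a worse dependence on $N$. Earlier average-case results such as [3] assume incoherence, and [9] treats designs with few outlying eigenvalues.

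The idea of the proof is as follows. For a fixed set $S_k$, the correlation $\langle y,u_i\rangle$ of a correct column has standard deviation at least $\sigma d_i$, however ill-conditioned $\Phi$ is. The difficulty is that $S_k$ depends on $x$. The dither limits this dependence, and $I_i^k$ bounds the precision to which $x_i$ has been revealed. On average, growth of $I_i^k$ forces much faster growth of the weight of a correct column. The random batch keeps the total weight of order $N$. Hence $I_i^k$ stays moderate for $i\in T$, and the distance $d_i\le\nu_k(I_i^k)^{1/2}$ decays exponentially.

Several ingredients have precedents. Sampling with reweighting comes from Clarkson [6]. Adding noise so that data can be reused is the principle of adaptive data analysis [7]. Exponential random shifts are used to avoid boundary effects in graph decompositions [11].

Section 2 fixes the parameters and gives the auxiliary lemmas. Section 3 proves Theorem 3 and derives Theorem 4 and a bound for Gaussian noise.

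## 2. Preliminary Lemmas

Put $\beta=\gamma/4$ and $R=5/\eta$, and define

$$\begin{gathered}
n=\Big\lceil4\ln\frac{RN}{\sigma\varepsilon}\Big\rceil,\qquad \theta=\frac{\beta^2}4,\qquad H=e(Rn)^{1/\theta},\qquad B=(2nH)^{1/\beta},\\
q=\Big\lceil\frac{2R^2KN^\gamma}{\sigma}\Big\rceil,\qquad p=\lceil121\,n^2BH^4q\rceil,\qquad D=\sqrt{qn}.
\end{gathered}\tag{4}$$

Thus $\beta\le1/8$, $R\ge50$, $n\ge16$ and $q\ge K$. After conditioning on $z$, we may treat it as fixed.

The first lemma is Theorem 2.3 of Barron, Cohen, Dahmen and DeVore [1].

**Lemma 1.** Let $u_i$ be unit vectors and $h=\sum c_iu_i$. For any vector $g$, the residual $r$ after $q$ steps of OMP on $g$ satisfies
$$\|r\|^2\le\|g-h\|^2+\frac4q\Big(\sum|c_i|\Big)^2.$$

We also need three standard probabilistic facts.

**Lemma 2.**

(a) If $Z$ is Gaussian with mean $\mu$ and variance $v$, and $1+bv>0$, then
$$\mathbb Ee^{-bZ^2/2}=(1+bv)^{-1/2}\exp\Big(-\frac{b\mu^2}{2(1+bv)}\Big).$$

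(b) Fix $N$ vectors and let $\xi$ be a standard Gaussian vector. With probability at least $1-\eta'$, every projection of $\xi$ onto the span of at most $m$ of these vectors has squared norm at most $4m\ln(2N)+4\ln(1/\eta')$.

(c) Let $Y_0,\dots,Y_n$ be a nonnegative adapted sequence with $Y_0\le b$, where $b>0$. Suppose the conditional expectation of $Y_k$ given the past is at most $(1+1/n)Y_{k-1}$. Then $\mathbb P(\max_kY_k\ge eRb)\le1/R$.

**Proof:** Part (a) follows by completing the square. In (b) there are at most $N^m$ nonzero spans. By (a), the projection $Q$ onto any one of them satisfies $\mathbb E\exp(\|Q\xi\|^2/4)\le2^{m/2}$. Markov's inequality and a union bound give the claim. Part (c) is the maximal inequality for the nonnegative supermartingale $(1+1/n)^{-k}Y_k$. ∎

The next lemma shows that a random batch makes the weighted average correlation small.

**Lemma 3.** Fix a vector $y$, an index set $\Lambda$ and a probability vector $\pi$. Form $S$ from $\Lambda$ as in Step 1, sampling from $\pi$, and let $u_i$ be the corresponding normalized projected columns. Then
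$$\mathbb E\sum_i\pi_i\langle y,u_i\rangle^2\le\frac1p\max_{|U|\le p}\|(\Pi_{\Lambda\cup U}-\Pi_\Lambda)y\|^2.$$

**Proof:** Draw $p$ indices, and let $S(j)$ consist of $\Lambda$ and the first $j$ of them. Adding index $i$ to $S(j)$ increases $\|\Pi_{S(j)}y\|^2$ by exactly $\langle y,u_i\rangle^2$, with $u_i$ formed from $S(j)$. Since $J$ is uniform, the left side equals
$$\frac1p\sum_{j=0}^{p-1}\mathbb E\big(\|\Pi_{S(j+1)}y\|^2-\|\Pi_{S(j)}y\|^2\big)=\frac1p\,\mathbb E\|(\Pi_{S(p)}-\Pi_\Lambda)y\|^2.\qquad∎$$

Let $\mathcal F_k$ be generated by the random batches, the variables $X_j$ and the vectors $\tilde y_j$ for $j\le k$. The vectors $\xi_j$ are not among its generators. Let $\mathcal F_k^-$ be generated by $\mathcal F_{k-1}$, the $k$-th random batch and $X_k$. The iterations use $y$ only through the $\tilde y_j$. Hence $P_k,\nu_k,d_i,u_i,\rho_i$ are $\mathcal F_k^-$-measurable, and $\Lambda^k,w_i^k$ are $\mathcal F_k$-measurable.

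**Lemma 4.** Let $i\in T$. Condition on $\mathcal F_k^-$ and on $(x_j)_{j\ne i}$. If $d_i>0$ at iteration $k$, then $Z_i$ is conditionally Gaussian with variance at least $\rho_i^2$.

**Proof:** We show by induction that, under this conditioning, $x_i$ is Gaussian with variance at least $1/I_i^{k-1}$. This is true of its initial distribution. Given $\mathcal F_{k-1}$, the random batch and $X_k$ are independent of $x$, so revealing them does not change its law.

Given $\mathcal F_k^-$ and $x$, the density of $\tilde y_k$ on the range of $P_k$ is proportional to
$$\exp\big(-\|\tilde y_k-P_k\Phi x-P_kz\|^2/(2\nu_k^2)\big),$$
with a normalization independent of $x$. The exponent is quadratic in $x_i$, with leading coefficient $-d_i^2/(2\nu_k^2)$. By Bayes' formula, revealing $\tilde y_k$ keeps $x_i$ Gaussian and adds $d_i^2/\nu_k^2$ to its reciprocal variance. This completes the induction.

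Now
$$Z_i=\frac{d_ix_i}{\nu_k}+\langle\xi_k,u_i\rangle+\frac1{\nu_k}\Big\langle z+\sum_{j\ne i}x_j\phi_j,\ u_i\Big\rangle.$$
Under the conditioning, the last term is constant and the first two are independent Gaussian variables. The variance is therefore at least $1+d_i^2/(\nu_k^2I_i^{k-1})=\rho_i^2$. ∎

Finally, the distances $d_i$ do not increase with $k$. So at iteration $k$ we have $d_i^2\le\nu_{k-1}^2I_i^{k-1}$; for $k=1$ this follows from $d_i\le1$. Consequently

$$\rho_i^2-1=\frac{d_i^2}{\nu_{k-1}^2I_i^{k-1}}\,e^{2+2X_k}\le\Big(\frac{\nu_{k-1}}{\nu_k}\Big)^2. \tag{5}$$

## 3. Proof of Theorem 3

We begin with the inequality that explains the random choice of $\nu_k$.

**Lemma 5.** Let $0<\beta\le1/8$, $\theta=\beta^2/4$, and $\mathbb P(X>t)=e^{-\theta t}$ for $t\ge0$. If $0\le b\le e^2$ and $\rho=(1+be^{2X})^{1/2}$, then
$$\mathbb E\,\frac{\rho^{1-\beta}}{\sqrt{1+\beta(\rho^2-1)}}\le1.$$

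**Proof:** The case $b=0$ is clear. Otherwise put $v_0=\frac12\ln b\le1$ and
$$\psi(v)=(1+e^{2v})^{(1-\beta)/2}(1+\beta e^{2v})^{-1/2}.$$
We must show that $\mathbb E\psi(v_0+X)\le1$.

We have $\psi(v)\le1+e^{2v}/2$. Since $1+\beta e^{2v}\ge\beta(1+e^{2v})$, we also have $\psi(v)\le\beta^{-1/2}e^{-\beta v}$. Thus $\psi(v)\le\beta^{-1/2}$ for $v\ge0$. For $v\ge v_1:=\beta^{-3/2}$ we get $\psi(v)\le\beta^{-1/2}\exp(-\beta^{-1/2})\le1/2$.

Since $v_0\le v_1$, splitting the integral at $0$ and $v_1$ gives
$$\begin{aligned}
e^{-\theta v_0}\big(\mathbb E\psi(v_0+X)-1\big)&=\int_{v_0}^\infty(\psi(v)-1)\,\theta e^{-\theta v}\,dv\\
&\le\frac\theta2+\theta v_1\beta^{-1/2}-\frac12e^{-\theta v_1}\\
&\le\frac1{512}+\frac14-\frac12e^{-1/10}<0.\qquad∎
\end{aligned}$$

We turn to Theorem 3.

**Proof:**

*The number of columns.* By (4),
$$|\Lambda\cup T|\le n(p+q)+K\le3np\le1098\,n^3R^2BH^4\,\frac{KN^\gamma}\sigma.$$
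Here $1098\,n^3R^2\le(Rn)^4$, $H\le(Rn)^{5/\beta^2}$ and $B\le(Rn)^{6/\beta^3}$. The total exponent of $Rn$ is at most
$$4+\frac{20}{\beta^2}+\frac6{\beta^3}\le\frac9{\beta^3}=\frac{576}{\gamma^3}.$$
Also $Rn\le40\lambda\le\lambda^3$. Hence $n(p+q)+K\le L$.

If the iterations are skipped, then $L\ge N$ and $\Phi\hat x-\Phi x=\Pi_\Lambda z$, so (3) holds. From now on we assume that they are performed. Write
$$\zeta=\|z\|_{(L)},\qquad t_k=\|(\mathrm{Id}-\Pi_{\Lambda^k})\Phi x\|.$$
Let $E_k$ be the event that $\nu_{j-1}/\nu_j\le H$ for all $1\le j\le k$.

*The weights of the correct columns.* Put $a=1-2\beta$ and
$$m_i^k=(\sigma^2I_i^k)^{a/2}(w_i^k)^{-\beta},\qquad Y_k=\mathbf 1_{E_k}\sum_{i\in T}m_i^k.$$
At iteration $k$, the quantity $m_i^{k-1}$ is multiplied by $\rho_i^af_i^{-\beta}$, and
$$f_i^{-\beta}\le B^{-\beta}+\rho_i^\beta\exp\big(-\tfrac12\beta(1-\rho_i^{-2})Z_i^2\big).$$
For $i\in T$, Lemmas 4 and 2(a) give
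$$\mathbb E\big[\rho_i^af_i^{-\beta}\mid\mathcal F_k^-\big]\le\rho_iB^{-\beta}+\frac{\rho_i^{1-\beta}}{\sqrt{1+\beta(\rho_i^2-1)}}.$$
This also holds when $d_i=0$, since then $\rho_i=f_i=1$.

On $E_k$ we have $\rho_i\le2H$ by (5), so the first term is at most $1/n$. The variable $X_k$ is independent of $\mathcal F_{k-1}$ and of the random batch. By (5) and Lemma 5, the average of the second term over $X_k$ is at most 1. Therefore

$$\mathbb E[Y_k\mid\mathcal F_{k-1}]\le(1+1/n)Y_{k-1},\qquad Y_0\le K. \tag{6}$$

*The total weight.* For this estimate we condition on $x$ as well. Let $G_k$ be the event that $E_k$ holds and

$$t_j+\zeta\le11D\nu_j\quad\text{for all }0\le j<k. \tag{7}$$

Put $V_k=\mathbf 1_{G_k}\sum_{i=1}^Nw_i^k$.

Given $x$ and $\mathcal F_k^-$, if $d_i>0$ then $Z_i$ is Gaussian with variance 1 and mean $\mu_i=\langle y,u_i\rangle/\nu_k$. By Lemma 2(a),
$$\mathbb E[f_i\mid x,\mathcal F_k^-]\le\min\big\{B,\ e^{(\rho_i^2-1)\mu_i^2/2}\big\}\le1+B(\rho_i^2-1)\mu_i^2.$$
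The second inequality uses $\min\{B,e^v\}\le1+Bv$ for $v\ge0$. On $E_k$, it follows from (5) that

$$\mathbb E[f_i\mid x,\mathcal F_k^-]\le1+\frac{BH^4}{\nu_{k-1}^2}\langle y,u_i\rangle^2, \tag{8}$$

and this is also true when $d_i=0$. The right side of (8) does not involve $X_k$.

For $|U|\le p$ we have
$$\|(\Pi_{\Lambda^{k-1}\cup U}-\Pi_{\Lambda^{k-1}})y\|\le t_{k-1}+\zeta.$$
Average (8) with the probabilities $\pi_i\propto w_i^{k-1}$ and apply Lemma 3. If (7) holds, the resulting bound is at most
$$1+\frac{121BH^4D^2}p\le1+\frac1n.$$
If (7) fails, then $V_k=0$. Hence

$$\mathbb E[V_k\mid x,\mathcal F_{k-1}]\le(1+1/n)V_{k-1},\qquad V_0=N. \tag{9}$$

*A good event.* Each of the following five statements fails with probability at most $1/R$.

- (i) $E_n$ holds.
- (ii) $Y_k\le eRK$ for all $k\le n$.
- (iii) $V_k\le eRN$ for all $k\le n$.
- (iv) $\|x\|_\infty\le2\sqrt n$.
- (v) At every iteration $k$, every projection of $\xi_k$ onto the span of at most $2q$ of the $u_i$ has norm at most $2D$.

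For (i), each ratio $\nu_{j-1}/\nu_j$ exceeds $H$ with probability $1/(Rn)$. Statements (ii) and (iii) follow from (6), (9) and Lemma 2(c). For (iv), use the Gaussian tail bound and $1+\sqrt{2\ln(2RK)}\le2\sqrt n$. For (v), apply Lemma 2(b) conditionally on $\mathcal F_k^-$ with $\eta'=1/(Rn)$, and note that
$$8q\ln(2N)+4\ln(Rn)\le2qn+2n\le4D^2.$$
So all five hold with probability at least $1-5/R=1-\eta$. The rest of the proof takes place on this event.

*The approximation error.* Let $k_*$ be the least $k\in\{0,\dots,n\}$ with $D\nu_k<\zeta$, and let $k_*=n$ if there is none. We prove by induction that

$$t_k\le\tfrac52\zeta+7D\nu_k\qquad(0\le k\le k_*). \tag{10}$$

For $k=0$, statement (iv) gives $t_0\le2K\sqrt n\le2D\nu_0$.

Let $1\le k\le k_*$. For $j<k$ we have $\zeta\le D\nu_j$, so the induction hypothesis implies (7). Thus $G_k$ holds, and (iii) gives $w_i^k\le eRN$ for all $i$. Since $1/a=1+2\beta/a$ and $3\beta/a\le\gamma\le1/2$, statement (ii) yields

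$$\begin{aligned}
\sigma\sum_{i\in T}\sqrt{I_i^k}&=\sum_{i\in T}\big(m_i^k(w_i^k)^\beta\big)^{1/a}\le(eRN)^{\beta/a}(eRK)^{1/a}\\
&\le eRK(eRN)^\gamma\le R^2KN^\gamma.
\end{aligned}\tag{11}$$

Put $h=P_k\Phi x=\sum_{i\in T}x_id_iu_i$. Using $d_i\le\nu_k(I_i^k)^{1/2}$, (iv) and (11), we obtain

$$\sum_{i\in T}|x_i|d_i\le\sqrt n\,q\,\nu_k. \tag{12}$$

Write $\tilde y_k=h+\omega$, where $\omega=P_k(z+\nu_k\xi_k)$. Define the projections
$$Q=\Pi_{\Lambda^k}-\Pi_{S_k},\qquad Q'=\Pi_{\Lambda^k\cup T}-\Pi_{S_k}.$$
The range of $Q'$ is spanned by at most $q+K\le2q$ of the $u_i$. By (v),
$$\chi:=\|Q'\omega\|\le\zeta+2D\nu_k.$$

The OMP residual in Step 4 is $(\mathrm{Id}-Q)(h+\omega)$. The vector $(\mathrm{Id}-Q)h$ has norm $t_k$ and lies in the range of $Q'$. Also $\|Q\omega\|\le\chi$. Hence Lemma 1 and (12) give
$$t_k^2-2t_k\chi+\|\omega\|^2-\chi^2\le\|(\mathrm{Id}-Q)(h+\omega)\|^2\le\|\omega\|^2+4D^2\nu_k^2.$$
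Thus $(t_k-\chi)^2\le2\chi^2+4D^2\nu_k^2$, and
$$t_k\le(1+\sqrt2)\chi+2D\nu_k\le\tfrac52\zeta+7D\nu_k.$$
This proves (10).

The sequence $t_k$ is nonincreasing, and $D\nu_{k_*}\le\max\{\zeta,D\nu_n\}$. Therefore $t_n\le\frac{19}2\zeta+7D\nu_n$. Since $\nu_n\le\sqrt Ke^{-n}$ and $\sqrt{qK}\le2RN^2/\sigma$,
$$7D\nu_n\le\frac{14RN^2}\sigma e^{-n/2}\le\frac{14RN^2}\sigma\Big(\frac{\sigma\varepsilon}{RN}\Big)^2\le\varepsilon.$$
Finally $\Phi\hat x=\Pi_\Lambda y$, so
$$\|\Phi\hat x-\Phi x\|\le t_n+\zeta\le11\zeta+\varepsilon.\qquad∎$$

**Proof of Theorem 4:** Put $c=\gamma^4/(40C)$. Apply Theorem 3 with $\gamma/2$ in place of $\gamma$, and with
$$\sigma=\eta=N^{-c},\qquad\varepsilon=\frac{\sigma\eta}N\exp(-N^c/2).$$
For large $N$ we have $\eta\le1/10$ and $\lambda\le N^{2c}$. Hence
$$L\le KN^{c+\gamma/2+16Cc/\gamma^3}\le KN^\gamma\le sK.$$

Each $x_i$, $i\in T$, has density at most $1/(\sigma\sqrt{2\pi})$. So with probability at least $1-2\eta$, inequality (3) holds and $|x_i|>\sigma\eta/N$ for all $i\in T$. On this event, an index $i\in T\setminus\Lambda$ would give
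$$\|\Phi(\hat x-x)\|\ge\sqrt{1-\delta}\,|x_i|>\varepsilon,$$
which contradicts (3). Thus $T\subset\Lambda$ and $\Phi\hat x=\Phi x$. The left inequality in (1) now gives $\hat x=x$. ∎

For Gaussian noise we obtain the following consequence.

**Theorem 5.** In Theorem 3, let $z$ be independent of $x$, with independent $N(0,\tau^2)$ entries, where $0<\tau\le1$. Take $\varepsilon=\tau$. Then, with probability at least $1-2\eta$,
$$\|\Phi\hat x-\Phi x\|\le23\,\tau\sqrt{L\ln(2N/\eta)}.$$

**Proof:** By Lemma 2(b), $\|z\|_{(L)}\le2\tau\sqrt{L\ln(2N/\eta)}$ with probability at least $1-\eta$. Insert this in (3). ∎

Exhaustive search over supports gives a squared error of order $\tau^2K\ln N$. For fixed $\sigma,\eta$ and $\tau\ge N^{-O(1)}$, Theorem 5 attains this rate up to a factor $N^{o(1)}$ for smoothed signals, on every matrix with bounded columns.

**Remark 1.** Smoothing alone does not rescue the classical selection rule. Let $e_1,e_2,e_3,e_4,g_1,\dots,g_{N-4}$ be orthonormal and let $b=1/N$. Take the two correct columns
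$$\sqrt{1-b^2}\,e_1+be_3,\qquad\sqrt{1-b^2}\,e_2+be_4,$$
and the wrong columns $(e_1\pm e_2)/\sqrt2$ and $2b(e_3+e_4)+\sqrt{1-8b^2}\,g_j$. The inverse of this matrix has norm $O(N)$, so Theorem 4 applies for large $N$.

Suppose $x_1,x_2\in[0.9,1.1]$ and $|x_1-x_2|\ge1/N$. For large $N$, OMP first selects $(e_1\pm e_2)/\sqrt2$. Afterwards the correct columns have correlations $(1+o(1))b^2x_i$, and each remaining wrong column has correlation $(2+o(1))b^2(x_1+x_2)$. So OMP selects all $N-2$ wrong columns before a correct one.

**Remark 2.** Step 4 consists of $q$ sequential OMP steps, and it is needed only for the linear dependence on $K$. Without it, (12) directly gives $t_k\le\sqrt n\,q\nu_k$. The same proof then works with $D=q\sqrt n$ and $p=\lceil121n^2BH^4q^2\rceil$. It yields (3) with $L=\sigma^{-2}K^2N^{2\gamma}\lambda^{C/\gamma^3}$. This version selects all its columns in $n=O(\ln(N/(\sigma\varepsilon\eta)))$ batches.

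**Remark 3.** Theorem 3 also covers relative perturbations of signals with a large dynamic range. Suppose $x_i=\mu_i(1+\sigma g_i)$ for $i\in T$, where $2^{-m}<|\mu_i|\le1$ and the $g_i$ are independent standard Gaussian variables. Then $\Phi x$ has a $(\sigma/2)$-smoothed $K$-sparse representation in the $mN$ columns $2^{-j}\phi_i$, $0\le j<m$, and the theorem applies to that matrix.

## 4. Conclusion

When the nonzero coefficients carry independent Gaussian perturbations, a randomized super greedy algorithm finds accurate sparse approximations without any isometry or incoherence condition, for every support. The number of selected columns is linear in $K$ and polylogarithmic in $1/\varepsilon$, with an additional factor $N^\gamma/\sigma$. For exact recovery at order $N^\gamma K$, the lower isometry bound $1-\delta$ may be as small as $\exp(-N^c)$.

We do not know whether $N^\gamma$ can be replaced by a power of $\ln N$, or whether exact recovery of smoothed signals in polynomial time is possible under the sole condition $\delta_{sK}<1$ with $s=N^\gamma$.
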